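# A Short Proof of Double Robustness for Prediction Intervals Under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Prediction intervals under covariate shift can be calibrated without splitting the data by weighting or resampling the values of a fitted conditional distribution function. The main result of Qin, Liu, Li, and Huang (2024) is that such intervals have asymptotically correct coverage when either the outcome model or the weight model is correct. We give a short, self-contained proof. One identity treats both models at once, and one approximation lemma serves both the conditional and the resampling-based interval. The calibration distribution is evaluated at the test score, so no convergence of quantiles is needed. The proof gives the exact limiting coverage under a weaker moment condition. It also makes explicit an identifiability condition for the resampling-based interval, and an example shows that the result is false if this condition is simply omitted.

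**KEYWORDS:** Bootstrap; Conformal inference; Covariate shift; Double robustness; Probability integral transform

## 1. Introduction

Conformal inference turns a fitted regression model into a prediction set whose coverage does not depend on the model being right (Vovk, Gammerman, and Shafer 2005; Lei et al. 2018). The guarantee rests on exchangeability, which is lost when the training and testing covariates come from different populations. Tibshirani et al. (2019) restored it by weighting with a known density ratio. In applications, including observational studies, that ratio usually has to be estimated.

Write $Z=(X,Y)$. Let the training sample $Z_1,\dots,Z_n$ be iid from $P_0$, and let the independent testing sample $Z_{n+1},\dots,Z_N$ be iid from $P_1$, where
$$dP_1(x,y)=w(x)\,dP_0(x,y).$$
The testing outcomes are unobserved, and we seek an interval that contains $Y_{n+1}$ with probability tending to $1-a$, where $0<a<1$. Following Qin et al. (2024), we take the outcome to be continuous: given $X$, it has a Lebesgue density.

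Qin et al. (2024) fit an outcome model $F(y\mid x;\theta)$ and a weight model $w_\beta(x)$, and use the fitted cumulative distribution function (CDF) as a score. Their central result is that one correct model suffices for asymptotically correct coverage. This is their Theorem 1 for the conditional interval and their Theorem 3 for the resampling-based interval.

This article proves both statements with one argument. The limit theorems used are the weak law of large numbers and dominated convergence, together with elementary variance bounds. Even the consistency of the likelihood estimators is proved here. One qualification is necessary. Qin et al. (2024) treat the fitted outcome parameter as having a limit, but the statement of their Theorem 3 does not guarantee one when the outcome model is wrong. We impose the usual identifiability condition in that case, and show in Section 4 that the interval can undercover without it.

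## 2. Doubly Robust Prediction Methods

### 2.1. A Brief Review of Existing Proofs

For split intervals, double robustness was established by Lei and Candès (2021) and developed further by Candès, Lei, and Ren (2023). Yang, Kuchibhotla, and Tchetgen Tchetgen (2024) calibrate with an efficient influence function and obtain a coverage bias that is a product of two errors. More recently, Pournaderi (2026) derived process limits for a fixed score with estimated weights, using Donsker theory. Min, Peng, and Zou (2026) bounded conditional miscoverage for a known density ratio under stability and density conditions.

For the two unsplit intervals considered here, the only proofs we know of are those of Qin et al. (2024). Their online supplement was not available to us, so our comparison is with the arguments outlined in their article. For the conditional interval with a correct outcome model, they show that the two weighted quantiles converge and identify the limits. With a correct weight model, they argue separately from weighted exchangeability. Glivenko–Cantelli classes and a second moment of the weights enter the proof. For the resampling-based interval, they go through the two cases again, using the limit of a tilted estimator of the joint CDF of $(X,Y)$.

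The proof below dispenses with quantile limits, weighted exchangeability, second moments of the weights, and the joint CDF. Its ingredients have known sources. Identity (2) is the product form of Yang, Kuchibhotla, and Tchetgen Tchetgen (2024), in the special case where the working conditional law of the score is uniform. Evaluating the calibration CDF at the test score follows Chernozhukov, Wüthrich, and Zhu (2021), who used CDF scores without covariate shift. Lemma 1 is the compactness argument of Wald (1949), in the form given by Tauchen (1985) and Newey and McFadden (1994). The square-root likelihood ratio in Section S3 is a standard device (van de Geer 1993). Our contribution is the reduction of both theorems to Lemma 2, together with the examples in Section 4.

### 2.2. Conditional Prediction With Estimated Weights

Write $Pg=\int g\,dP$, let $\mathbb P_n$ be the empirical measure of the training sample, and put $S_\theta(z)=F(y\mid x;\theta)$. For $0\le t\le1$, define
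$$H_n(t;\beta,\theta)=\frac{\mathbb P_n\{w_\beta I(S_\theta\le t)\}}{\mathbb P_nw_\beta},\qquad
H(t;\beta,\theta)=\frac{P_0\{w_\beta I(S_\theta\le t)\}}{P_0w_\beta},\qquad
G(t;\theta)=P_1(S_\theta\le t).$$
These are the weighted CDF of the training scores, its population version, and the CDF of a test score.

Let $\hat\theta\in\Theta$ be computed from the training sample, let $\hat\beta\in\mathcal B$ be computed from any of the data, and let $U=S_{\hat\theta}(Z_{n+1})$ be the test score. The conditional method calibrates with
$$\hat H(t)=(1-\lambda_n)H_n(t;\hat\beta,\hat\theta)+\lambda_nI(s\le t),\qquad
\lambda_n=\frac{w_{\hat\beta}(X_{n+1})}{\sum_{i=1}^{n+1}w_{\hat\beta}(X_i)},\tag{1}$$
where $s$ is $U$ itself or one of the substitutes $0$ and $1$. With $\hat H^{-1}(p)=\inf\{t:\hat H(t)\ge p\}$, set $L=\hat H^{-1}(a/2)$ and $R=\hat H^{-1}(1-a/2)$. The outcome is covered when $L<U\le R$.

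The reason for double robustness is visible at the population level. Both $w_\beta/P_0w_\beta$ and $w$ have $P_0$-mean one, so conditioning on $X$ gives
$$H(t;\beta,\theta)-G(t;\theta)=P_0\left[\left\{\frac{w_\beta(X)}{P_0w_\beta}-w(X)\right\}\Big\{P_0(S_\theta\le t\mid X)-t\Big\}\right].\tag{2}$$
Call the weight model *correct at* $\beta_*$ if $w_{\beta_*}$ is almost surely proportional to $w$. The first factor then vanishes at $\beta_*$. Call the outcome model *correct at* $\theta_*$ if $F(\cdot\mid X;\theta_*)$ is the conditional CDF of $Y$. The second factor then vanishes at $\theta_*$, by the probability integral transform. To pass from (2) to the sample, we use the following conditions.

**(A)** The set $\Theta$ is compact and Euclidean, and $F(\cdot\mid x;\theta)$ has a Lebesgue density $f(\cdot\mid x;\theta)$. On the sample space, $F$ and $f$ are continuous in $\theta$, and $|\log f(y\mid x;\theta)|\le K(x,y)$ for all $\theta$, where $P_0K<\infty$.

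**(W)** The set $\mathcal B$ is compact and Euclidean, and $w_\beta(x)$ is continuous in $\beta$. For all $\beta$, we have $P_0w_\beta>0$ and $0\le w_\beta\le K_1$, where $P_0K_1<\infty$.

Condition (A) is that of Qin et al. (2024) for continuous outcomes. Condition (W) is their (W1), with an integrable envelope in place of a square integrable one. The requirement $P_0w_\beta>0$ only records that the weights can be normalized. Empirical denominators then vanish with probability tending to zero, and any convention may be used on that event.

**Theorem 1.** *Assume (A) and (W). Suppose that either*

*(a) the outcome model is correct at $\theta_*$, and $\hat\theta\to\theta_*$ in probability; or*

*(b) the weight model is correct at $\beta_*$, and $\hat\beta\to\beta_*$ in probability.*

*Then $\Pr(L<U\le R)\to1-a$ as $n\to\infty$.*

This contains Theorem 1 of Qin et al. (2024), which asserts that the limit is at least $1-a$. The estimator in the incorrect model need not converge. The proofs of both theorems are given in full in the supplementary materials below.

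### 2.3. Resampling-Based Prediction With Estimated Weights

The resampling method models $w(x)$ as $\exp\{\alpha+\beta^\top\phi(x)\}$ for a given function $\phi$. The intercept cancels from normalized weights, so we take $w_\beta(x)=\exp\{\beta^\top\phi(x)\}$. Put $c_n=\log\{(N-n)/n\}$, and let $(\hat\alpha,\hat\beta)$, with $\hat\beta\in\mathcal B$, maximize the profile log-likelihood
$$\sum_{i=n+1}^N\{\alpha+\beta^\top\phi(X_i)\}-\sum_{i=1}^N\log\big[1+\exp\{\alpha+c_n+\beta^\top\phi(X_i)\}\big].\tag{3}$$
Let $\hat\theta$ be the maximum likelihood estimator (MLE) from the training sample. All maximizers are chosen measurably. Algorithm 1 of Qin et al. (2024) repeats the following steps independently for $b=1,\dots,B$.

1. Draw $n$ training points uniformly with replacement, and compute their MLE $\hat\theta^b$.
2. Independently draw one training point $Z^b$, choosing $Z_i$ with probability proportional to $w_{\hat\beta}(X_i)$.
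3. Record $U^b=S_{\hat\theta^b}(Z^b)$.

Now let $L$ and $R$ be the order statistics of $U^1,\dots,U^B$ of ranks $\lfloor Ba/2\rfloor$ and $\lceil B(1-a/2)\rceil$. The prediction set is $\{y:L\le F(y\mid X_{n+1};\hat\theta)\le R\}$. The other testing points are treated identically.

Given the data and $\hat\theta^b$, the CDF of $U^b$ is exactly $H_n(\cdot\,;\hat\beta,\hat\theta^b)$. Resampling therefore evaluates the function of Section 2.2 at a different value of $\theta$. The following condition keeps that value close to $\hat\theta$ when the outcome model is wrong.

**(I)** The function $\theta\mapsto P_0\log f(Y\mid X;\theta)$ has a unique maximizer.

**Theorem 2.** *Assume (A) and (W). Let $n\to\infty$, $n/N\to\rho\in(0,1)$, and $B\to\infty$ at any rate. Suppose that either*

*(a) the outcome model is correct at a unique $\theta_*\in\Theta$; or*

*(b) $w(X)=\exp\{\alpha_*+\beta_*^\top\phi(X)\}$ almost surely for a unique $(\alpha_*,\beta_*)\in\mathbb R\times\mathcal B$, and (I) holds.*

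*Then $\Pr(L\le U\le R)\to1-a$.*

This is Theorem 3 of Qin et al. (2024), with (I) and the growth of $B$ made explicit. Condition (I) is used only to obtain $\hat\theta^1-\hat\theta=o_p(1)$, and it may be replaced by that conclusion.

## 3. An Application to Causal Inference

Consider $N$ iid units with covariates $X$, treatment indicator $D$, and potential outcomes $Y(0),Y(1)$, of which $Y(D)$ is observed. Assume that $D$ is independent of the potential outcomes given $X$, and that $\pi(X)=\Pr(D=1\mid X)$ lies in $(0,1)$. Put $\Delta=\Pr(D=1)$. Let $P_0$ and $P_1$ be the laws of $(X,Y(1))$ among treated and control units, respectively. Bayes' rule gives
$$w(x)=\frac{\Delta}{1-\Delta}\cdot\frac{1-\pi(x)}{\pi(x)},$$
so a logistic model for $\pi$ is an exponential model for $w$.

**Corollary 1.** *Suppose these laws and the working models satisfy (A), (W), and either (a) or (b) of Theorem 2. Use the treated units for training and the controls for testing. As $N,B\to\infty$, the interval of Section 2.3 covers $Y(1)$ for the first control unit with probability tending to $1-a$.*

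To prove this, condition on the whole sequence of treatment indicators. The two groups are then independent iid samples, and $n/N\to\Delta$ for almost every sequence. Apply Theorem 2 and average by dominated convergence. We do not treat the variants with machine-learning or empirical likelihood weights, which are Algorithms 2 and 3 of Qin et al. (2024).

## 4. Examples on the Role of the Assumptions

The examples in this section are not used in the proofs of the theorems.

### 4.1. Undercoverage Without Identifiability

Put $p=a/2$, and choose $\epsilon>0$ with $2\epsilon<p$ and $p+\epsilon<1/2$. Let $G_2$ be the piecewise linear function through
$$(0,0),\quad(p,\,p-2\epsilon),\quad(p+\epsilon,\,p),\quad(1/2,1/2),\quad(1,1).$$
Let $G_1(t)=1-G_2(1-t)$, so that $G_1(t)=t$ on $[0,1/2]$. Under $P_0=P_1$, let $X$ and $Y$ be independent and uniform on $(0,1)$. Take $\mathcal B=\{0\}$, $\Theta=\{1,2\}$, and $F(y\mid x;\theta)=G_\theta^{-1}(y)$. Then (A) and (W) hold, the weights are constant and correct, and $G(\cdot\,;\theta)=G_\theta$.

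The two model densities are reflections of one another. Their log ratio at $Y$ is thus bounded, with mean zero and variance $\sigma^2>0$. Let $T_n$ be the training log-likelihood ratio of model 1 to model 2, divided by $\sigma\sqrt n$, and let $W_n=\Pr(\hat\theta^1=1\mid\text{data})$. The Berry–Esseen theorem, applied conditionally to the resample, gives $W_n=\Phi(T_n)+o_p(1)$, where $\Phi$ is the standard normal CDF. Hence $W_n$ is asymptotically uniform, as is known for tied models (see Huggins and Miller 2023). With probability tending to one, $\hat\theta=1$ exactly when $W_n>1/2$.

The empirical CDF of the $U^b$ equals $W_nG_1+(1-W_n)G_2+o_p(1)$ at each point, and hence uniformly by monotonicity. The slopes of these mixtures are bounded away from zero. Solving for the $p$th quantile gives
$$L=p+\frac{2\epsilon(1-W_n)}{2-W_n}+o_p(1).$$
Since $Z_{n+1}$ is independent of $(L,\hat\theta)$,
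$$\Pr(U<L)=E\,G_{\hat\theta}(L)\to p+2\epsilon\int_{1/2}^1\frac{1-v}{2-v}\,dv-2\epsilon\int_0^{1/2}\frac{v}{2-v}\,dv=p+2\epsilon\{1-\log(8/3)\}.$$
The reflection $y\mapsto1-y$ gives the same limit for $\Pr(U>R)$. Because $8/3<e$, the limiting coverage is
$$1-a-4\epsilon\{1-\log(8/3)\}<1-a.$$
Thus (I) cannot be deleted from Theorem 2(b), even if only a lower bound on coverage is wanted.

### 4.2. Undercoverage With Discrete Outcomes

Condition (A) of Qin et al. (2024) also mentions densities with respect to counting measure, but their assumption of a continuous outcome is essential. Let $X$ and $Y$ be binary, with $\Pr(Y=0\mid X=0)=0.9$ and $\Pr(Y=0\mid X=1)=0.5$. Suppose that $0<P_0(X=1)<a<1/2$ and $P_1(X=1)=1$. Let the outcome model consist of the true law alone, and use constant weights. The smallest score, $0.5$, has training probability below $a/2$, so $\Pr(L\ge0.9)\to1$ for either method. The test score equals $0.5$ with probability $1/2$, so the limiting coverage is at most $1/2$.

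## Supplementary Materials

### S1. Two Lemmas

**Lemma 1.** *Let $M$ be a probability measure, and let $M_n$ be random probability measures with $M_ng\to Mg$ in probability for each $M$-integrable $g$. Let the functions $h_\tau$, indexed by a compact metric space, have an $M$-integrable envelope. Suppose that, for each $\tau$, the map $\sigma\mapsto h_\sigma(z)$ is continuous at $\tau$ for $M$-almost every $z$. Then:*

*(i) $Mh_\tau$ is continuous in $\tau$, and $\sup_\tau|M_nh_\tau-Mh_\tau|=o_p(1)$.*

*(ii) If $Mh_\tau$ has a unique maximizer $\tau_*$, and $M_nh_{\hat\tau}\ge M_nh_{\tau_*}-o_p(1)$, then $\hat\tau\to\tau_*$ in probability.*

Suprema are understood to be measurable. This holds in each application below, because they can be taken over countable sets, with thresholds $t$ approximated from above by rationals.

*Proof.* Let $d_{\tau,\delta}$ be the supremum of $|h_\sigma-h_\tau|$ over $\sigma$ in the open $\delta$-ball about $\tau$. Dominated convergence gives $Md_{\tau,\delta}\to0$ as $\delta\downarrow0$, which proves continuity. Given $\epsilon>0$, cover the index space by finitely many such balls, with centers $\tau_k$ and suprema $d_k$ satisfying $Md_k<\epsilon$. Then
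$$\sup_\tau|M_nh_\tau-Mh_\tau|\le\max_k\big\{|M_nh_{\tau_k}-Mh_{\tau_k}|+M_nd_k+Md_k\big\}\le2\epsilon+o_p(1).$$
This proves (i). Under the assumptions of (ii), it follows that $Mh_{\hat\tau}\ge Mh_{\tau_*}-o_p(1)$. By continuity and compactness, $Mh_\tau$ is bounded away from its maximum outside each neighborhood of $\tau_*$, which proves (ii). ∎

**Lemma 2.** *Under the assumptions of Theorem 1, $V=G(U;\hat\theta)$ is uniform on $(0,1)$. Moreover, for any random $\tilde\theta\in\Theta$ with $\tilde\theta-\hat\theta=o_p(1)$, both $H_n(U;\hat\beta,\tilde\theta)$ and the left limit $H_n(U-;\hat\beta,\tilde\theta)$ equal $V+o_p(1)$.*

*Proof.* First, the scores have no atoms. For fixed $x,\theta,t$, the set $\{y:S_\theta(x,y)=t\}$ has probability zero under $f(\cdot\mid x;\theta)$, so the part of it where this density is positive is Lebesgue null. Since $f(Y\mid X;\theta)>0$ almost surely by (A), we have $P_0(S_\theta=t)=0$, and hence $P_1(S_\theta=t)=0$. By dominated convergence, $G$ is continuous in $(t,\theta)$. Given the training sample, $U$ has the continuous CDF $G(\cdot\,;\hat\theta)$, so $V$ is uniform.

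The absence of atoms also lets us apply Lemma 1(i) to $w_\beta I(S_\theta\le t)$ on $[0,1]\times\mathcal B\times\Theta$. Taking $t=1$ gives the denominator $P_0w_\beta$, which is continuous and positive, and so bounded away from zero. Thus $H$ is continuous and $\sup|H_n-H|=o_p(1)$. Uniformly in $t$,
$$H_n(t;\hat\beta,\tilde\theta)=H(t;\hat\beta,\hat\theta)+o_p(1)=G(t;\hat\theta)+o_p(1).$$
The first equality uses the uniform continuity of $H$. The second holds because $H-G$ is uniformly continuous and, by (2), vanishes on $\{\theta=\theta_*\}$ in case (a) and on $\{\beta=\beta_*\}$ in case (b). As $G$ is continuous, the same uniform bound holds for left limits. Now set $t=U$. ∎

### S2. Proof of Theorem 1

Both theorems follow once the calibration CDF $\hat H$ is shown to satisfy
$$\hat H(U)=V+o_p(1),\qquad\hat H(U-)=V+o_p(1).\tag{4}$$
Indeed, for a distribution with finite support and $0<p<1$,
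$$\{U<\hat H^{-1}(p)\}=\{\hat H(U)<p\},\qquad\{U\le\hat H^{-1}(p)\}=\{\hat H(U-)<p\}.$$
Under (4), both events have limiting probability $p$, and this remains true if $p$ is replaced by constants tending to $p$. Subtracting the result at $a/2$ from that at $1-a/2$ gives limiting coverage $1-a$, whether the endpoints are included or not.

In (1), we have $\lambda_n\le K_1(X_{n+1})/(n\mathbb P_nw_{\hat\beta})=o_p(1)$. This is because $K_1(X_{n+1})$ is almost surely finite with a fixed law, while $\mathbb P_nw_{\hat\beta}$ is bounded away from zero with probability tending to one, as shown above. Lemma 2 with $\tilde\theta=\hat\theta$ now gives (4). ∎

### S3. Proof of Theorem 2

The first two steps check that the estimators meet the assumptions of Lemma 2, and the third gives (4).

*Step 1: the outcome parameter.* Let $\mathbb P_n^*$ be the empirical measure of the first resample. Each resampled point has marginal law $P_0$. For integrable $g$ and bounded $g'$, a conditional variance bound therefore gives
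$$E|\mathbb P_n^*g-\mathbb P_ng|\le2P_0|g-g'|+n^{-1/2}\sup|g'|.$$
Taking $g'$ to be a truncation of $g$ shows that $\mathbb P_n^*g\to P_0g$ in probability.

Condition (I) is assumed in case (b). It also holds in case (a), because Jensen's inequality shows that the maximizers are exactly the true parameter values. Apply Lemma 1(ii) to $\log f(y\mid x;\theta)$, once with $\mathbb P_n$ and once with $\mathbb P_n^*$. Both $\hat\theta$ and $\hat\theta^1$ converge in probability to the unique maximizer, which is $\theta_*$ in case (a).

*Step 2: the weight parameter, needed only in case (b).* Put $J_i=I(i>n)$. For $\tau=(\gamma,\beta)$ in the compact space $[-\infty,\infty]\times\mathcal B$, let $q_\tau(j\mid x)$ be the Bernoulli law with log-odds $\gamma+\beta^\top\phi(x)$. Up to a constant, (3) is $\sum_i\log q_{(\alpha+c_n,\beta)}(J_i\mid X_i)$. Set $c=\lim c_n$, $\tau_*=(\alpha_*+c,\beta_*)$, and $\hat\tau=(\hat\alpha+c_n,\hat\beta)$.

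Let $M_n$ be the empirical measure of the $N$ pairs $(X_i,J_i)$. By the weak law in each sample, it satisfies the hypothesis of Lemma 1. Under its limit $M$, we have $J=0$ with probability $\rho$, and $X$ given $J=j$ has its $P_j$ law. By Bayes' rule, $J$ given $X$ has law $q_{\tau_*}$.

The functions $h_\tau=(q_\tau/q_{\tau_*})^{1/2}$ are continuous in $\tau$ and bounded by $1/q_{\tau_*}$, which has $M$-mean 2. By the Cauchy–Schwarz inequality,
$$Mh_\tau=M\sum_{j=0}^1\{q_\tau(j\mid X)\,q_{\tau_*}(j\mid X)\}^{1/2}\le1.$$
Equality requires $q_\tau=q_{\tau_*}$ almost surely, which forces $\tau=\tau_*$ by the uniqueness in (b). Finally, (3) is at least as large at $(\hat\alpha,\hat\beta)$ as at $(\alpha_*,\beta_*)$, and $\log q_\tau$ is 1-Lipschitz in finite $\gamma$. Hence
$$M_nh_{\hat\tau}\ge1+M_n\log h_{\hat\tau}\ge1-|c_n-c|/2=M_nh_{\tau_*}-o(1).$$
Lemma 1(ii) gives $\hat\beta\to\beta_*$ in probability.

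*Step 3: coverage.* Let $\hat H$ be the empirical CDF of $U^1,\dots,U^B$. Then $L$ and $R$ are its quantiles at levels tending to $a/2$ and $1-a/2$. Condition on $\mathcal D=(Z_1,\dots,Z_N)$, which fixes $U$ and $V$. The count $B\hat H(U)$ is then binomial with success probability $E\{H_n(U;\hat\beta,\hat\theta^1)\mid\mathcal D\}$. Therefore
$$E|\hat H(U)-V|\le\frac1{2\sqrt B}+E\big|H_n(U;\hat\beta,\hat\theta^1)-V\big|\to0,$$
by Lemma 2 with $\tilde\theta=\hat\theta^1$ and bounded convergence. The same calculation applies with $U-$ in place of $U$. This is (4), and the theorem follows. ∎
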